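\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sr}{\mathbb{S}_r}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Forecast Horizons for Multidimensional Time Series Prediction via Temporal Filter Banks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Temporal Convolution Tensor Nuclear Norm (TCTNN) model predicts a multidimensional time series of length $t$ by stacking $k$ consecutive shifts of it and minimizing a tensor nuclear norm. The known guarantees for models of this kind certify at most $k/(2r)$ future samples at rank $r$. We determine how far this horizon can be extended when the shifts are replaced by an arbitrary bank of $k$ temporal filters. Up to absolute constants and rounding, the best horizon over all banks is $(t/r)(1-r/k)^2$. It is attained by dilated shifts and needs no incoherence condition. In particular, $2r$ shifts predict every rank-$r$ series exactly at all horizons below $t/(2r)$, whereas the optimum for $r+1$ filters is of order $t/r^3$. We also prove that no convex regularizer invariant under cyclic time shifts reaches the horizon $3t/(r+1)$. The model with $2r$ shifts is therefore within a factor of six of all such regularizers. The invariance is essential: without it, a weighted model with $r+1$ shifts attains the identifiability limit $t-2r$.
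\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{emperature} fields, network loads and traffic counts are recorded as tensors whose first mode is time. Forecasting the last $h$ of $t$ samples is a completion problem in which whole slices are missing. A low-rank penalty on the data tensor cannot fill such slices, so the tensor is first lifted to a larger one in which the missing entries are spread out.

Shu, Li, Jin and Wang \cite{shu2025} lift a series $\M$ to the tensor $\T_k(\M)$ formed by its cyclic time shifts of lags $0,1,\dots,k-1$. Their \textit{Temporal Convolution Tensor Nuclear Norm} (TCTNN) model minimizes the tensor nuclear norm of this lift. If $\T_k(\M)$ has tubal rank $r$, multi-rank sum $r_s$ and incoherence parameter $\mu$, their Theorem IV.1 gives exact prediction for
\begin{equation}\label{eq:source}
h<\frac{k}{2\mu r(r_s+1)}.
\end{equation}
This condition, like its relatives in \cite{liu2023,li2026}, ties the horizon to the size of the lift. To certify a horizon proportional to $t$ it needs $k$ proportional to $t$. The recommended value is $k=t/2$, for which one iteration of the solver takes time cubic in $t$.

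Consecutive lags are only one way to spread out the missing entries. We ask what the best temporal convolution of a given size can achieve, and whether some other convex penalty could do much better. The answers are as follows.

\begin{itemize}
\item With $2r$ evenly spaced lags, every series of rank at most $r$ is predicted exactly for $h<t/(2r)$. Neither incoherence nor the number of channels enters. With $4r$ lags and $h\le t/(4r)$, the error on an arbitrary series is at most four times its distance from the rank-$r$ class (Theorem \ref{thm:dilated}).
\item Every convex regularizer invariant under cyclic time shifts has guaranteed horizon less than $3t/(r+1)$ (Theorem \ref{thm:barrier}). Without the invariance, a convex model attains $t-2r$ (Proposition \ref{prop:weighted}).
\item Over all banks of $k$ temporal filters, the optimal horizon is of order $(t/r)(1-r/k)^2$, uniformly in $t$, $k$ and $r$ (Theorem \ref{thm:main}).
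\end{itemize}

Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:model} sets up the problem. The theorems are stated in Section \ref{sec:results} and discussed in Sections \ref{sec:disc} and \ref{sec:concl}. All proofs are in the appendices.

\section{Related Works}\label{sec:rel}

\subsection{Prediction via convolution nuclear norms}

Liu and Zhang \cite{liu2023} introduced convolution nuclear norm minimization (CNNM) and asked for the maximum forecast horizon. For a univariate series, their guarantee reads $h<k/(4\mu r)$. Li et al.\ \cite{li2026} obtain $h<k/(2\mu r)$ for an inductive variant when its pre-learned filters match the target. Learned transforms \cite{liu2022}, circular delay embeddings \cite{shu2025b} and reflective boundaries \cite{zhou2026} have also been studied. These works give sufficient conditions for lifts with contiguous kernels. For Hankel matrices, Usevich and Comon \cite{usevich2016} showed that strong damping makes the nuclear norm exact; see also \cite{gillard2018}. Proposition \ref{prop:weighted} adapts that idea.

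For $k=t$, the convolution nuclear norm is the $\ell_1$ norm of the spectrum, and exactness for $h<t/(2r)$ is the classical bound of Donoho and Stark \cite{donoho1989}. What is new in Theorem \ref{thm:dilated} is that $2r$ of the $t$ shifts suffice. Dilation is a standard way to widen a receptive field \cite{yu2016}. In the frequency domain, a filter-bank nuclear norm is a trace Lasso penalty \cite{grave2011}. When $k$ divides $t$, our dilated bank gives a group Lasso penalty, and its guarantee is akin to the block uncertainty relations of \cite{eldar2010}.

\subsection{Limits of convex recovery}

Clustered frequencies make extrapolation unstable under noise \cite{candes2014}, and noiseless converses are known for particular penalties such as the total variation norm of the spectrum \cite{costa2018}. Neither fact excludes exact recovery by another convex penalty. Traonmilin, Gribonval and Vaiter \cite{traonmilin2024} optimize over convex regularizers, using criteria that do not fix the sampling pattern. We know of no earlier bound on the forecast horizon that holds for all filter banks or for all shift-invariant convex penalties.

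Our proofs borrow three ideas. The first is the null space analysis of the nuclear norm \cite{recht2011}. The second is volume sampling \cite{deshpande2006}. The third is the expansion of a signal in time-frequency shifts of one window, which underlies the minimality of Feichtinger's algebra \cite{feichtinger1981}.

\section{Temporal Convolution with a Filter Bank}\label{sec:model}

\subsection{T-SVD Framework}

A series is a tensor $\X\in\mathbb{R}^{t\times n_1\times\cdots\times n_p}$, with time indexed by $\mathbb{Z}_t=\{0,\dots,t-1\}$. We put $n=n_1\cdots n_p$ and assume $n_1\ge3$; this assumption is used only in the impossibility results. The unnormalized discrete Fourier transform (DFT) over the last $p$ modes splits $\X$ into $n$ \emph{fibers} $x_\xi\in\mathbb{C}^t$, one for each spatial frequency $\xi$. They satisfy $x_{-\xi}=\overline{x_\xi}$. For $x\in\mathbb{C}^t$, let
\[
\hat x_f=t^{-1/2}\sum_{j\in\mathbb{Z}_t}x_je^{-2\pi\ii jf/t},
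\qquad
\Sigma_r=\{x\in\mathbb{C}^t:\ \hat x\text{ has at most $r$ nonzero entries}\}.
\]
For a tensor of size $t\times k\times n_1\times\cdots\times n_p$, the same spatial DFT gives $n$ matrices of size $t\times k$. The tubal rank is the largest of their ranks, and the tensor nuclear norm $\norm{\cdot}_\circledast$ is the mean of their nuclear norms $\norm{\cdot}_*$ \cite{shu2025}.

\begin{definition}[Rank-$r$ series]
For $1\le r<t$, the class $\Sr$ consists of the series all of whose fibers lie in $\Sigma_r$.
\end{definition}

The matrix of $k$ consecutive shifts of $x$ has rank $\min\{k,|\operatorname{supp}\hat x|\}$, by its Vandermonde factorization. Hence, for every $k$ with $r<k\le t$, the class $\Sr$ is exactly the set of series for which $\T_k(\M)$ has tubal rank at most $r$. This is the class considered in \cite{shu2025}, with the incoherence assumption removed.

\subsection{Filter-Bank Models}

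\begin{definition}[Filter-bank lift]
A bank of $k$ filters is any matrix $G=[g_1,\dots,g_k]\in\mathbb{R}^{t\times k}$. The lift $\T_G(\X)$ is the tensor whose $l$-th lateral slice is the circular convolution of $\X$ with $g_l$ along time. Writing $T_G(x)=[g_1\star x,\dots,g_k\star x]$, the associated regularizer is
\begin{equation}\label{eq:fibers}
\R_G(\X)=\norm{\T_G(\X)}_\circledast=\frac1n\sum_\xi\norm{T_G(x_\xi)}_* .
\end{equation}
\end{definition}

The filters may have any support and any gain. TCTNN is the case of unit impulses at lags $0,\dots,k-1$. For a general regularizer $\R$, the prediction model at horizon $h$ is
\begin{equation}\label{eq:model}
\min_{\X}\ \R(\X)\quad\text{s.t.}\quad\PO(\X)=\PO(\M),
\end{equation}
where $\PO$ sets the last $h$ time samples to zero.

\begin{definition}[Guaranteed horizon]
The horizon $h_r(\R)$ is the largest $h$ such that every $\M\in\Sr$ is the unique solution of its problem \eqref{eq:model}. The optimal horizon for $k$ filters is
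\[
h^\star(t,k,r)=\max_{G\in\mathbb{R}^{t\times k}}h_r(\R_G).
\]
\end{definition}

Exactness at one horizon implies exactness at all smaller ones, and $0\le h_r(\R)<t$.

\section{Optimal Forecast Horizon}\label{sec:results}

\subsection{Dilated Temporal Convolution}

If $h\ge k$, consecutive lags leave some horizontal slices of the lift entirely unobserved. The minimum slice sampling ratio of \cite{shu2025} is then zero. Spacing the lags apart removes this obstacle without enlarging the lift.

\begin{definition}[Dilated bank]
For $k\le t$, the dilated bank $D_k$ consists of the unit impulses at lags $0,d,\dots,(k-1)d$, where $d=\lfloor t/k\rfloor$.
\end{definition}

For $h\le t/k$, the $k$ shifted copies of the future are disjoint. In each fiber, a forecast error therefore lifts to a matrix with orthogonal columns of equal length. Such a matrix is equally far from every row space of a given dimension, which is why incoherence is not needed.

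\subsection{Exact Prediction Guarantee}

\begin{theorem}\label{thm:dilated}
Let $r<k\le t$ and $h\le t/k$, and suppose that
\[
\delta:=1-\frac rk\Bigl(1+\sqrt{kh/t}\Bigr)>0 .
\]
Then, for every series $\M$, each solution $\X$ of \eqref{eq:model} with $\R=\R_{D_k}$ satisfies
\begin{equation}\label{eq:stable}
\norm{\X-\M}_F\le\frac2\delta\,\min_{\M_0\in\Sr}\norm{\M-\M_0}_F .
\end{equation}
In particular, if $r<k\le\min\{2r,t\}$, every $\M\in\Sr$ is predicted exactly whenever
\begin{equation}\label{eq:exact}
h<\frac{t\,(k-r)^2}{k\,r^2}.
\end{equation}
\end{theorem}

For $k=2r$, condition \eqref{eq:exact} is $h<t/(2r)$. For $k=4r$ and $h\le t/(4r)$, the factor in \eqref{eq:stable} is at most $4$. The rank need not be known: given $h$, the choice $k=\lfloor t/h\rfloor$ works for all $r<k/2$ at once.

\subsection{A Limit for All Shift-Invariant Convex Models}

We call $\R$ \emph{shift-invariant} if its value is unchanged by cyclic shifts in time. Examples are every $\R_G$, the CNNM penalty with any kernel size, its inductive variant with fixed filters \cite{li2026}, periodic smoothness penalties, and sums of these.

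\begin{theorem}\label{thm:barrier}
Let $\R$ be a real-valued, convex, shift-invariant function on $\mathbb{R}^{t\times n_1\times\cdots\times n_p}$. There exist a horizon $h\le\lceil3t/(r+1)\rceil$ and a series $\M\in\Sr$ such that
\[
\PO(\M)\ne\M\qquad\text{and}\qquad\R(\PO(\M))\le\R(\M).
\]
Consequently $h_r(\R)<3t/(r+1)$.
\end{theorem}

Thus every such model scores the all-zero forecast at least as well as the truth on some rank-$r$ series. If $2r\le t$, Theorems \ref{thm:dilated} and \ref{thm:barrier} give
\[
h_r(\R)<6\bigl(h_r(\R_{D_{2r}})+1\bigr).
\]

\subsection{The Optimal Horizon for \texorpdfstring{$k$}{k} Filters}

As $k$ decreases from $2r$ to $r+1$, the bound \eqref{eq:exact} falls from $t/(2r)$ to about $t/r^3$. The next theorem shows that no choice of filters avoids this loss.

\begin{theorem}\label{thm:main}
If $k\le r$, then $h^\star(t,k,r)=0$. If $r<k\le t$, then
\begin{equation}\label{eq:main}
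\frac12\cdot\frac tr\Bigl(1-\frac rk\Bigr)^2-1\ \le\ h^\star(t,k,r)\ \le\ C\,\frac tr\Bigl(1-\frac rk\Bigr)^2,
\end{equation}
where $C$ is an absolute constant. One may take $C=5\cdot10^4$.
\end{theorem}

For example, $r+1$ filters make the lift of every rank-$r$ series rank deficient. Yet no bank of that size can guarantee even one future sample until $t$ is of order $r^3$. With $2r$ filters, $t>2r$ is enough.

\subsection{Comparison with the TCTNN Model}

At $k=2r$, the conditions of \cite{shu2025,liu2023,li2026} certify no future sample for a series of rank $r$. The dilated bank, whose lift has the same size, certifies $\lceil t/(2r)\rceil-1$. The factor in \eqref{eq:stable} also stays bounded as the lift grows, whereas the noisy bound in \cite[Theorem 2]{li2026} grows like $\sqrt k$. A sharper analysis of consecutive lags could not give the same horizon, as the following crude bound shows.

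\begin{proposition}\label{prop:consecutive}
The TCTNN model with $k$ consecutive lags has guaranteed horizon at most $k\sqrt{t/2}$, for every $r\ge1$.
\end{proposition}

For fixed $k>r$, consecutive lags therefore give a horizon $O(\sqrt t)$, while dilated lags give one linear in $t$.

\section{Discussions}\label{sec:disc}

\subsection{The Role of Shift Invariance}

Theorem \ref{thm:barrier} does not come from a lack of information, nor from convexity alone. Multiply the $j$-th horizontal slice of $\T_{r+1}(\X)$ by $0$ for $j<r$, by $1$ for $r\le j<2r$, and by $\varepsilon$ for $j\ge2r$. Let $\R^\varepsilon(\X)$ be the tensor nuclear norm of the result.

\begin{proposition}\label{prop:weighted}
Let $2r<t$. Every regularizer has $h_r(\R)\le t-2r$, and $h_r(\R^\varepsilon)=t-2r$ for all sufficiently small $\varepsilon>0$.
\end{proposition}

The admissible $\varepsilon$ depends on $t$ and $r$, and we claim no stability for this model.

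\subsection{Computational Complexity}

The dilated lift satisfies $\T_{D_k}^*\T_{D_k}=k\,\mathrm{Id}$, as does $\T_k$. The alternating direction updates of \cite{shu2025} therefore keep their closed form and their cost $O(tkn(n_1+\dots+n_p)+tk^2n)$ per iteration. This is linear in $t$ for $k=2r$ and cubic in $t$ for $k=t/2$. The full kernel $k=t$ is a special case that admits fast iterations through the DFT \cite{liu2023}.

\section{Conclusion and Future Directions}\label{sec:concl}

We have determined, up to constants and rounding, the best exact forecast horizon of a temporal convolution tensor nuclear norm with $k$ filters. It saturates at order $t/r$ once $k=2r$, and no shift-invariant convex model exceeds that order.

The constants remain open. For shift-invariant convex models, the coefficient of $t/r$ lies between $1/2$ and $3$. We have not optimized $C$ in \eqref{eq:main}, so that bound improves on Theorem \ref{thm:barrier} only for large $r$ and $k/r$ close to one. Our results concern the worst case over the exact low-rank class and over perturbations of it. We have not tested whether dilation improves accuracy on real data.

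\appendices

\section{Proof of Theorem \ref{thm:dilated}}

All projections below are orthogonal, and $P^\perp=I-P$. Averaging $X$ with $(2P-I)X(I-2Q)$ gives the pinching inequality $\norm{X}_*\ge\norm{PXQ^\perp}_*+\norm{P^\perp XQ}_*$. If $PM=M$ and $MQ=0$, it follows that
\begin{equation}\label{eq:pinch}
\norm{M+H}_*\ge\norm{M}_*+\norm{P^\perp HQ}_*-\norm{PHQ^\perp}_* .
\end{equation}

\begin{lemma}\label{lem:isometry}
Let $M,H\in\mathbb{C}^{t\times k}$ with $\rank M\le r$ and $H^*H=I$. If $P$ is a projection with $PM=M$, then
\[
\norm{M+H}_*\ge\norm{M}_*+k-r-\norm{PH}_* .
\]
\end{lemma}

\begin{proof}
Let $Q$ project onto $\ker M$, so that $\tr Q\ge k-r$. For every projection $\Pi$ on $\mathbb{C}^k$,
\begin{equation}\label{eq:two}
\norm{\Pi^\perp Q}_*-\norm{\Pi Q^\perp}_*=\tr Q-\tr\Pi .
\end{equation}
Indeed, $\mathbb{C}^k$ is an orthogonal sum of common invariant subspaces of $\Pi$ and $Q$, each of which is a line or a plane on which both have rank one \cite{halmos1969}. On a line, \eqref{eq:two} is immediate. On such a plane, both sides vanish.

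Put $Y=(H^*PH)^{1/2}$. Then $0\preceq Y\preceq I$ and $\tr Y=\norm{PH}_*$. Write $Y=\int_0^1\Pi_\lambda\,d\lambda$, where $\Pi_\lambda$ is the spectral projection of $Y$ for $(\lambda,1]$. By convexity,
\[
\norm{PHQ^\perp}_*=\norm{YQ^\perp}_*\le\int_0^1\norm{\Pi_\lambda Q^\perp}_*\,d\lambda .
\]
The map $X\mapsto\tr X^{1/2}$ is monotone and concave on positive semidefinite matrices, and $I-Y^2\succeq I-Y$. Hence
\[
\norm{P^\perp HQ}_*=\tr\bigl(Q(I-Y^2)Q\bigr)^{1/2}
\ge\tr\bigl(Q(I-Y)Q\bigr)^{1/2}
\ge\int_0^1\norm{\Pi_\lambda^\perp Q}_*\,d\lambda .
\]
By \eqref{eq:two}, $\norm{P^\perp HQ}_*-\norm{PHQ^\perp}_*\ge\tr Q-\tr Y$. Now apply \eqref{eq:pinch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dilated}]
Write $T=T_{D_k}$. Let $x\in\Sigma_r$ have spectral support $S$, and let $z$ be supported on the last $h$ times. We first show that
\begin{equation}\label{eq:margin}
\norm{T(x+z)}_*\ge\norm{T(x)}_*+k\delta\norm{z}_2 .
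\end{equation}
By homogeneity we may take $\norm{z}_2=1$. Since $h\le d$ and $kd\le t$, the columns of $H=T(z)$ have disjoint supports, so $H^*H=I$. Let $P$ project onto the Fourier modes in $S$. Then $PT(x)=T(x)$, and so $\rank T(x)\le r$. By Cauchy--Schwarz, $|\hat z_f|^2\le h/t$ for all $f$. Therefore
\[
\norm{PH}_*\le\sqrt r\,\norm{PH}_F=\Bigl(rk\sum_{f\in S}|\hat z_f|^2\Bigr)^{1/2}\le r\sqrt{kh/t},
\]
and Lemma \ref{lem:isometry} gives \eqref{eq:margin}.

Now let $\X$ be a solution and let $\M_0\in\Sr$. Fix $\xi$, and denote the $\xi$-th fibers of $\M_0$, $\M-\M_0$ and $\X-\M$ by $x$, $y$ and $z$. Replacing the fibers $\pm\xi$ of $\X$ by those of $\M$ gives a real feasible tensor. Conjugate fibers contribute equally to \eqref{eq:fibers}, so optimality yields $\norm{T(x+y+z)}_*\le\norm{T(x+y)}_*$. Also $\norm{T(y)}_*\le\sqrt k\,\norm{T(y)}_F=k\norm{y}_2$. With \eqref{eq:margin},
\[
\norm{T(x)}_*+k\delta\norm{z}_2-k\norm{y}_2\le\norm{T(x)}_*+k\norm{y}_2 .
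\]
Thus $\norm{z}_2\le(2/\delta)\norm{y}_2$. Squaring and summing over $\xi$ proves \eqref{eq:stable}. Finally, \eqref{eq:exact} is equivalent to $\delta>0$, and for $k\le2r$ it implies $h<t/k$.
\end{proof}

\section{Proof of Theorem \ref{thm:barrier}}

Both impossibility theorems rest on one property of the classical sine window: each sidelobe is a small multiplier times a translate of the main lobe. We use it in time here and in frequency in Appendix \ref{app:main}. For a function $\psi$ on a circle, $\norm{\psi}_W$ denotes the sum of the moduli of its Fourier coefficients.

\begin{lemma}\label{lem:window}
For an integer $q\ge2$, define on $\mathbb{R}/q\mathbb{Z}$
\[
\varphi(u)=\sum_{l=1}^{q-1}\sin(\pi l/q)\,e^{2\pi\ii lu/q},
\]
and let $J$ be the image of $(-\frac32,\frac32)$. Then $\varphi$ has no zero in $J$. Moreover, there are continuous functions $\psi_m$, $2\le m\le q-2$, vanishing outside $(m-\frac12,m+\frac12)$, such that:
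\begin{enumerate}
\item[(a)] $\varphi(u)=\sum_m\psi_m(u)\varphi(u-m)$ for all $u\notin J$;
\item[(b)] $\sum_m\norm{\psi_m}_W\le1$;
\item[(c)] $\norm{\psi_m}_\infty\le\frac54\langle m\rangle^{-2}$, where $\langle m\rangle=\min\{m,q-m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\pi/q$ and
\[
\Delta(u)=\cos(2\alpha u)-\cos\alpha=2\sin\bigl(\alpha(\tfrac12+u)\bigr)\sin\bigl(\alpha(\tfrac12-u)\bigr).
\]
With $\zeta=e^{2\ii\alpha u}$, the three-term recurrence for $\sin(l\alpha)$ gives $(1-2\zeta\cos\alpha+\zeta^2)\varphi(u)=\zeta(1+\zeta^q)\sin\alpha$. Equivalently,
\begin{equation}\label{eq:closed}
2\Delta(u)\varphi(u)=(1+e^{2\pi\ii u})\sin\alpha .
\end{equation}
In $(-\frac32,\frac32)$ the right side vanishes only at $\pm\frac12$. These zeros are simple, and $\Delta$ vanishes there too. So $\varphi$ has no zero in $J$.

For $q=2$ the complement of $J$ is empty. For $q=3$ it is the point $\frac32$, where $\varphi=0$. Assume from now on that $q\ge4$. The function $\Delta$ has no zero on $[\frac32,q-\frac32]$. Define
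\[
\psi_m(m+v)=\frac{\Delta(v)}{\Delta(m+v)}\quad\text{for }|v|\le\tfrac12,
\]
and $\psi_m=0$ elsewhere. This function is continuous because $\Delta(\pm\frac12)=0$. The right side of \eqref{eq:closed} has period one, which proves (a).

Let $d_m=\min_{|v|\le1/2}|\Delta(m+v)|$. On $[\frac12,q-\frac12]$, the function $|\Delta|$ is symmetric about $q/2$ and increases up to that point. Hence $d_{q-m}=d_m$, and
\[
d_m=2\sin(m\alpha)\sin((m-1)\alpha)\qquad(2\le m\le q/2).
\]
For $|v|\le\frac12$ we have
\begin{equation}\label{eq:cap}
0\le\Delta(v)\le2\alpha^2(\tfrac14-v^2),\qquad|\Delta'(v)|\le4\alpha^2|v| .
\end{equation}
Since $\sin a\ge2a/\pi$ on $[0,\pi/2]$, for $2\le m\le q/2$ we get
\[
\norm{\psi_m}_\infty\le\frac{\alpha^2}{2d_m}\le\frac{\pi^2}{16m(m-1)}\le\frac{5}{4m^2}.
\]
By symmetry this proves (c).

For (b), the identity $\cot((m-1)\alpha)-\cot(m\alpha)=2\sin\alpha/d_m$ telescopes over $2\le m\le q/2$. It gives
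\begin{equation}\label{eq:telescope}
\sum_{m=2}^{q-2}\frac1{d_m}\le\frac{\cot\alpha}{\sin\alpha}\le\frac1{\alpha^2},
\end{equation}
where we used $\sin\alpha\tan\alpha\ge4\tan^2(\alpha/2)\ge\alpha^2$. On $[\frac32,q-\frac32]$, the function
\[
\Delta'(u)/\Delta(u)=\alpha\cot\bigl(\alpha(u+\tfrac12)\bigr)+\alpha\cot\bigl(\alpha(u-\tfrac12)\bigr)
\]
is decreasing and odd about $q/2$. Its modulus is therefore at most $\alpha\cot2\alpha+\alpha\cot\alpha\le\frac32$. It follows that $|\psi_m'(m+v)|\le(|\Delta'(v)|+\frac32\Delta(v))/d_m$. By \eqref{eq:cap}, with $L^2$ norms taken for Lebesgue measure,
\[
\norm{\psi_m'}_{L^2}\le\Bigl(\frac4{\sqrt{12}}+\frac3{\sqrt{30}}\Bigr)\frac{\alpha^2}{d_m}\le1.71\,\frac{\alpha^2}{d_m}.
\]
As $\psi_m$ vanishes outside an interval of length one, Wirtinger's inequality gives $\pi\norm{\psi_m}_{L^2}\le\norm{\psi_m'}_{L^2}$. By Cauchy--Schwarz and Parseval,
\[
\norm{\psi_m}_W^2
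\le\Bigl(\sum_{l\in\mathbb{Z}}\frac1{\pi^2+(2\pi l/q)^2}\Bigr)\frac{\pi^2\norm{\psi_m}_{L^2}^2+\norm{\psi_m'}_{L^2}^2}{q}
\le\frac{\coth(\pi q/2)}{\pi}\norm{\psi_m'}_{L^2}^2,
\]
since the sum over $l$ equals $\frac q{2\pi}\coth(\pi q/2)$. For $q\ge4$ the last coefficient is below $0.57^2$. As $0.57\cdot1.71<1$, we obtain $\norm{\psi_m}_W\le\alpha^2/d_m$, and \eqref{eq:telescope} proves (b).
\end{proof}

We embed complex sequences in real series as travelling waves:
\begin{equation}\label{eq:iota}
\iota(x)_{(j,i_1,\dots,i_p)}=\operatorname{Re}\bigl(x_je^{2\pi\ii\,i_1/n_1}\bigr).
\end{equation}
Since $n_1\ge3$, the series $\iota(x)$ has the two fibers $\frac n2x$ and $\frac n2\overline x$, and all other fibers vanish. So $\iota$ is injective and real-linear, preserves time supports, commutes with time shifts, and maps $\Sigma_r$ into $\Sr$.

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
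Let $\Gamma$ be the compact group of maps $(x_j)\mapsto(c\,e^{2\pi\ii lj/t}x_j)$, where $|c|=1$ and $l\in\mathbb{Z}_t$. These maps preserve $\Sigma_r$ and time supports. With the uniform probability measure on $\Gamma$, put
\[
\Phi(x)=\int_\Gamma\R(\iota(\gamma x))\,d\gamma .
\]
The function $\Phi$ is convex, continuous and $\Gamma$-invariant. It is also shift-invariant, because a shift commutes with a modulation up to a unimodular scalar.

Apply Lemma \ref{lem:window} with $q=r+1$. For real $\theta$, the sequence $x^\theta_j=\varphi(qj/t-\theta)$ belongs to $\Sigma_r$. It is continuous and periodic in $\theta$, so we may fix $\theta$ to maximize $\Phi(x^\theta)$. Let
\[
I=\{j\in\mathbb{Z}_t:qj/t-\theta\in J\},\qquad
y_j=\sum_m\psi_m(qj/t-\theta)\,x^{\theta+m}_j .
\]
The set $I$ is a cyclic interval, and its size $h$ satisfies $1\le h\le\lceil3t/q\rceil$. By Lemma \ref{lem:window}, $y$ equals $x^\theta$ outside $I$ and vanishes on $I$, whereas $x^\theta$ has no zero on $I$.

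Expand each $\psi_m$ in its Fourier series. By (b), this writes $y$ as a combination of vectors $\gamma x^{\theta+m}$, $\gamma\in\Gamma$, with nonnegative coefficients of sum at most one. All these vectors lie in the set $\{\Phi\le\Phi(x^\theta)\}$. That set is closed, convex and symmetric about zero, so it contains $y$.

Shift $x^\theta$ and $y$ so that $I$ becomes the last $h$ times, and call the results $x'$ and $y'$. Then $\Phi(y')\le\Phi(x')$, so $\R(\iota(\gamma y'))\le\R(\iota(\gamma x'))$ for some $\gamma\in\Gamma$. The series $\M=\iota(\gamma x')$ lies in $\Sr$, and $\PO(\M)=\iota(\gamma y')\ne\M$. Hence $h_r(\R)\le h-1<3t/q$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a bank $G$, and let $A\in\mathbb{C}^{t\times k}$ have columns $\sqrt t\,\hat g_l$. The unitary DFT takes $T_G(x)$ to $\diag(\hat x)A$. As $G$ is real, \eqref{eq:fibers} and \eqref{eq:iota} give
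\begin{equation}\label{eq:trace}
\R_G(\iota(x))=\norm{\diag(\hat x)A}_* .
\end{equation}
For a matrix $H$ and a set $S$ of row indices, let $H_S$ be $H$ with all other rows set to zero. Let $Q_S$ project onto $\ker H_S$. Note that $\norm{H_S}_*$ is nondecreasing in $S$.

\begin{lemma}\label{lem:necessary}
Suppose that $h_r(\R_G)\ge h\ge1$. Let $z\ne0$ be supported on the last $h$ times, and put $H=\diag(\hat z)A$. Then $\rank H>r$, and
\begin{equation}\label{eq:necessary}
\norm{H_S}_*\le\norm{HQ_S}_*\qquad\text{whenever }|S|\le r .
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\eta<1$, and define $x\in\Sigma_r$ by $\hat x=-\hat z\,1_S$. Comparing $\iota(x)$ with the feasible point $\iota(x+\eta z)$ through \eqref{eq:trace} gives $\norm{H_S}_*\le\norm{-H_S+\eta H}_*$. We have
\[
-H_S+\eta H=\bigl[-(1-\eta)H_S+\eta H_{S^c}Q_S^\perp\bigr]+\eta HQ_S .
\]
The two terms in the bracket occupy disjoint rows, and the second vanishes on $\ker H_S$. The Gram matrix of the bracket is therefore at most $((1-\eta)^2+K\eta^2)H_S^*H_S$, for some $K$ independent of $\eta$. Hence
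\[
\norm{H_S}_*\le\bigl(1-\eta+O(\eta^2)\bigr)\norm{H_S}_*+\eta\norm{HQ_S}_* .
\]
Letting $\eta\to0$ proves \eqref{eq:necessary}.

Unique recovery of the zero series gives $H\ne0$. If $\rank H\le r$, choose at most $r$ rows $S$ spanning its row space. Then $HQ_S=0$ and $H_S\ne0$, contrary to \eqref{eq:necessary}.
\end{proof}

We will test \eqref{eq:necessary} on a set of $r$ frequencies. Half of them are chosen to make the left side large, and the other half to make the right side small.

\begin{lemma}\label{lem:few}
If $r<k$, every bank of $k$ filters satisfies $h_r(\R_G)\le220^2\,t(k-r)^2/r^3$.
\end{lemma}

\begin{proof}
The claim is trivial if $r=1$ or $h_r(\R_G)=0$. Assume that $r\ge2$ and $h=h_r(\R_G)\ge1$. Put $s=\lceil r/2\rceil$, and apply Lemma \ref{lem:window} with $q=h+1\le t$. For every real $\theta$, the sequence $f\mapsto\varphi(qf/t-\theta)$ is the DFT of a nonzero vector supported on $\{t-h,\dots,t-1\}$. So Lemma \ref{lem:necessary} applies to
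\[
H^\theta=\diag\bigl(\varphi(qf/t-\theta)\bigr)_{f\in\mathbb{Z}_t}\,A .
\]

\emph{1) The first $r-s$ frequencies.}
Call $S$ \emph{independent} if the corresponding rows of $A$ are linearly independent. Let
\[
N=\max\bigl\{\norm{H^\theta_S}_*:\ \theta\in\mathbb{R},\ S\text{ independent},\ |S|\le s\bigr\}>0 .
\]
Fix a maximizing pair $(\theta,S')$ and write $H=H^\theta$. Delete from $S'$ the indices of zero rows of $H$. Since $\rank H>r$, we can then enlarge $S'$ so that $|S'|=\rank H_{S'}=s$, and still $\norm{H_{S'}}_*\ge N$. The mean of $H_{S_0}$ over all $S_0\subseteq S'$ of size $r-s$ is $\frac{r-s}sH_{S'}$. Thus some such $S_0$ satisfies
\begin{equation}\label{eq:large}
\rank H_{S_0}=r-s,\qquad\norm{H_{S_0}}_*\ge\frac{r-s}{s}\,N .
\end{equation}

\emph{2) The remaining $s$ frequencies.}
Let $v(S)$ be the Gram determinant of the rows of $HQ_{S_0}$ indexed by $S$, and put $E_j=\sum_{|S|=j}v(S)$. The space $\ker H_{S_0}$ has dimension $k'=k-r+s$. By Cauchy--Binet, $E_j$ is the $j$-th elementary symmetric function of the $k'$ squared singular values of $H$ restricted to this space. The restriction has rank greater than $s$, so $E_s>0$.

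Adding a row multiplies a Gram determinant by the squared distance of that row from the span of the others. For $|S|=s$ this gives
\[
\sum_{f\notin S}v(S\cup\{f\})=v(S)\,\norm{HQ_{S_0\cup S}}_F^2 .
\]
The left sides sum over $S$ to $(s+1)E_{s+1}$; this is the volume sampling identity of \cite{deshpande2006}. Hence there is a set $S_1$ of size $s$, with $v(S_1)>0$, for which $Q=Q_{S_0\cup S_1}$ satisfies $\norm{HQ}_F^2\le(s+1)E_{s+1}/E_s$.

Put $p_j=E_j/\binom{k'}j$. Maclaurin's inequality $p_{s+1}^{1/(s+1)}\le p_s^{1/s}$ yields
\[
\frac{(s+1)E_{s+1}}{E_s}=(k-r)\frac{p_{s+1}}{p_s}\le(k-r)\,p_s^{1/s}\le(k-r)\,E_s^{1/s}.
\]
Because $v(S_1)>0$, the matrix $H_{S_0\cup S_1}$ has rank $r$, and $Q$ has rank $k-r$. Therefore
\begin{equation}\label{eq:small}
\norm{HQ}_*^2\le(k-r)\norm{HQ}_F^2\le(k-r)^2E_s^{1/s}.
\end{equation}

\emph{3) Bounding $E_s$.}
Partition $\mathbb{Z}_t$ according to the value of $qf/t-\theta$ modulo $q$. Let $I_0$ correspond to $[-\frac32,\frac32)$, and $I_m$ to $[m-\frac12,m+\frac12)$ for $2\le m\le q-2$. Since $\lceil t/q\rceil\le2t/q$, we have $|I_0|\le6t/q$ and $|I_m|\le2t/q$. Set $w_f=1$ on $I_0$ and $w_f=\langle m\rangle^{2/3}$ on $I_m$. Using $\sum_{m\ge2}m^{-4/3}\le3$, we get
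\[
\sum_fw_f^{-2}\le18\,t/q .
\]
For $f\in I_m$, row $f$ of $H$ is row $f$ of $H^{\theta+m}$ times a scalar of modulus at most $\frac54\langle m\rangle^{-2}$, by (a) and (c). Subsets of independent sets are independent. The maximality of $N$ thus gives, for every independent $S$ of size $s$,
\[
\norm{\diag(w)H_S}_*
\le\norm{H_{S\cap I_0}}_*+\frac54\sum_{m=2}^{q-2}\langle m\rangle^{-4/3}\norm{H^{\theta+m}_{S\cap I_m}}_*
\le8.5\,N .
\]
Multiplying by $Q_{S_0}$ does not increase the nuclear norm. The arithmetic-geometric mean inequality for $s$ singular values then gives
\[
v(S)\prod_{f\in S}w_f^2\le(8.5\,N/s)^{2s}.
\]
This also holds for dependent $S$, where $v(S)=0$. Summing over $S$ and using $s!\ge(s/e)^s$, we obtain
\begin{equation}\label{eq:volume}
E_s\le\Bigl(\frac{8.5\,N}{s}\Bigr)^{2s}\frac{(18t/q)^s}{s!},
\qquad
E_s^{1/s}\le\frac{18e\cdot8.5^2\,N^2\,t}{s^3q}.
\end{equation}

\emph{4) Conclusion.}
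Apply \eqref{eq:necessary} to $S_0\cup S_1$. By \eqref{eq:large}, \eqref{eq:small} and \eqref{eq:volume},
\[
s(r-s)^2\le18e\cdot8.5^2\,(k-r)^2\,t/q .
\]
For $r\ge2$ we have $s(r-s)^2\ge2r^3/27$. Since $243e\cdot8.5^2<220^2$ and $h<q$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $k\le r$, the conclusion $\rank H>r$ of Lemma \ref{lem:necessary} is impossible, so $h^\star=0$.

For the lower bound with $r<k\le2r$, use $D_k$. The right side of \eqref{eq:exact} is at least $(t/r)(1-r/k)^2$. For $k>2r$, use $D_{2r}$ together with $k-2r$ zero filters, which is exact for all $h<t/(2r)$.

For the upper bound, put $b=\sqrt{h^\star r/t}$. Theorem \ref{thm:barrier} gives $b\le\sqrt3$, and Lemma \ref{lem:few} gives $br/(k-r)\le220$. Adding the two,
\[
\frac{b}{1-r/k}=b+\frac{br}{k-r}<222 .
\]
Since $222^2<5\cdot10^4$, this proves \eqref{eq:main}.
\end{proof}

\section{Proofs of the Propositions}

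\begin{proof}[Proof of Proposition \ref{prop:consecutive}]
Suppose that the model is exact at horizon $h\ge1$. In Lemma \ref{lem:necessary}, take $S=\{0\}$ and let $z$ be the indicator of the last $h$ times. Row $0$ of $A$ is $(1,\dots,1)$, so $\norm{H_S}_*=h\sqrt{k/t}$, and $Q_S$ subtracts the mean from each row. The $0$-$1$ matrix $T_G(z)$ has fewer than $2k$ nonconstant rows. After centering, each has squared norm at most $k/4$. Hence
\[
\norm{HQ_S}_*=\norm{T_G(z)Q_S}_*\le\sqrt k\,\sqrt{k^2/2},
\]
and \eqref{eq:necessary} gives $h\le k\sqrt{t/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weighted}]
By counting dimensions, some nonzero element of $\Sigma_{2r}$ vanishes at the first $2r-1$ times. It is a difference of two elements of $\Sigma_r$. Their images under $\iota$ are distinct and have the same observations when $h>t-2r$. This proves the upper bound.

For attainment, the weighted lift of a fiber $x$ is, after deleting its zero-weight rows,
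\[
L(x)=\begin{bmatrix}B_1(x)\\ \varepsilon B_2(x)\end{bmatrix}.
\]
Here $B_1(x)$ and $B_2(x)$ have rows $(x_j,x_{j-1},\dots,x_{j-r})$, for $r\le j<2r$ and $2r\le j<t$ respectively. It suffices to show that $\norm{L(x+z)}_*>\norm{L(x)}_*$ for all $x\in\Sigma_r$ and all $z\ne0$ vanishing at the first $2r$ times. For such $z$ we have $B_1(z)=0$.

Write $x_j=\sum_{f\in S}c_f\zeta_f^j$, with $\zeta_f=e^{2\pi\ii f/t}$ and $|S|\le r$. Then $B_i(x)=U_i\diag(c)V$, where $(U_i)_{jf}=\zeta_f^j$ and $V_{fl}=\zeta_f^{-l}$ for $0\le l\le r$. The Vandermonde matrix $U_1$ has full column rank. So $B_2(x)=K_SB_1(x)$ for a matrix $K_S$ that depends only on $S$.

Let $P$ project onto the graph $\{(u,\varepsilon K_Su):u\in\mathbb{C}^r\}$. Then $PL(x)=L(x)$. The lower block of a unit vector in this graph has norm at most $\varepsilon\norm{K_S}$, so
\[
\norm{PL(z)}_*\le\varepsilon^2\norm{K_S}\,\norm{B_2(z)}_* .
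\]
Let $a\in\mathbb{C}^{r+1}$ be the coefficient vector of $\prod_{f\in S}(1-\zeta_fX)$, and let $Q$ project onto its span. Then $Va=0$, so $L(x)Q=0$. By \eqref{eq:pinch},
\[
\norm{L(x+z)}_*-\norm{L(x)}_*
\ge\norm{L(z)Q}_*-2\norm{PL(z)}_*
\ge\varepsilon\bigl(\norm{B_2(z)Q}_*-2\varepsilon\norm{K_S}\,\norm{B_2(z)}_*\bigr).
\]
Since $a_0=1$, the entry of $B_2(z)a$ at the first time $j$ with $z_j\ne0$ equals $z_j$. So $z\mapsto\norm{B_2(z)Q}_*$ is a norm on the space of admissible $z$. Norms on this space are equivalent, and there are finitely many sets $S$. The right side is therefore positive for all $S$ and all $z\ne0$ once $\varepsilon$ is small enough.
\end{proof}

\end{document}
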